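# Limits of cooperation through mixed-pool training in the iterated prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Training against diverse co-players has been proposed as a route to cooperation between self-interested learners. Weis et al. (2026) observed cooperation in the iterated prisoner's dilemma when each learner spends a share p = 1/2 of its episodes against uniformly random memory-one agents. We determine, up to constant factors, how much cooperation this training objective permits and how much it enforces. We consider two learners with unrestricted policies and undiscounted payoffs, and approximate Nash equilibria whose per-round error vanishes as the horizon grows.

For the uniform pool and 0 < p ≤ 1/2, the set of limiting cooperation rates contains [p, 1−p] and is contained in [cp, 1−cp], for a non-explicit constant c > 0. The pool therefore removes full cooperation as well as mutual defection. At p = 1/2 it admits limiting equilibria with 44% cooperation, which is less than its own random members achieve. For an arbitrary pool of fully mixed memory-one agents, full cooperation survives if and only if almost no member earns more than the cooperative payoff against every best response.

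## 1 Introduction

Independent learners in a social dilemma often end up defecting. Learning-aware methods counter this by letting each agent shape the updates of the other (Foerster et al., 2018). Weis et al. (2026) found a simpler recipe, which is to mix static, randomly drawn co-players into training. Their agents learn to infer the co-player and best-respond within an episode. This exposes them to extortion (Press and Dyson, 2012), and in experiments their attempts to extort each other end in cooperation. The accompanying theory concerns fixed points of the learning algorithm. It leaves open whether a stronger optimizer of the same objective could guarantee full cooperation.

A learner that may be facing a static agent is playing a reputation game. Rare tit-for-tat agents force cooperation in most rounds of every sequential equilibrium (Kreps et al., 1982), while static types tailored to a target payoff yield a folk theorem (Fudenberg and Maskin, 1986). Between equally patient players, reputation effects can disappear as the static type becomes rare (Cripps and Thomas, 1997). Two-sided reputation selects an outcome when there are binding contracts (Abreu and Pearce, 2007) or special stage games (Atakan and Ekmekci, 2013). Pęski (2014) describes a procedure for finding the equilibrium payoffs of a class of discounted games with finitely many payoff types. In learning theory, Brown et al. (2023) characterize when two no-swap-regret algorithms form an approximate equilibrium. To our knowledge, none of these works gives matching rates in the share of static agents, or identifies the pools that are compatible with full cooperation.

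Our starting point is that the mechanism which destabilizes defection also destabilizes cooperation:

1. **Predictable learners are easy to recognize.** If the learners almost always cooperate with each other, a co-player that keeps defecting probably belongs to the pool.
2. **Recognition forces best responses.** Each learner must then best-respond to the pool, including its extortionate members.
3. **Best responses invite imitation.** The other learner gains by posing as one of those members.

We make three contributions. First, we turn this argument into a lower bound, linear in the pool share, that holds for all policies and all sufficiently long horizons. Second, we characterize the pools of fully mixed memory-one agents that exclude full cooperation, and those that exclude mutual defection. Third, we construct approximate equilibria that match both lower bounds for the uniform pool up to constant factors. The construction covers the share used by Weis et al., where static agents are far from rare.

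## 2 Problem setup and methods

**The iterated prisoner's dilemma.** We use the payoffs of Weis et al. (2026): cooperating (C) costs a player 1 and gives its co-player 2, while defecting (D) does nothing. Actions are simultaneous and observed, and an episode has T rounds. A policy is any randomized, history-dependent rule. We write U(π,π′) for the expected reward per round of π against π′.

**Pools.** A *tabular agent* θ ∈ (0,1)⁵ has a first-round cooperation probability and four transition coordinates θ_CC, θ_CD, θ_DC, θ_DD. These give its probability of cooperating after each outcome, with its own action listed first. A *pool* is a probability distribution μ on (0,1)⁵. Weis et al. use the uniform pool.

**Mixed-pool objective.** For a pool share p ∈ (0,1), learner i with co-learner j maximizes

$$J_i(\pi_i,\pi_j)=(1-p)\,U(\pi_i,\pi_j)+p\,\mathbb E_{\theta\sim\mu}U(\pi_i,\theta).$$

We put λ = p/(1−p). For a pair of policies, define

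$$\mathrm{gap}=\max_i\max_{\pi}\,[J_i(\pi,\pi_j)-J_i(\pi_i,\pi_j)],\qquad \mathrm{coop}=\tfrac12[U(\pi_1,\pi_2)+U(\pi_2,\pi_1)].$$

The second quantity equals the expected fraction of cooperative actions when the learners meet.

**Equilibrium cooperation rates.** Let 𝒞_μ(p) be the set of limits of coop along sequences of policy pairs with T → ∞ and gap → 0. This set is closed, and it is nonempty by Nash's theorem. As in Radner (1980), the vanishing error lets a long finite game stand in for an infinite one. Without a pool, trigger strategies give every rate in [0,1].

**Demands.** Let b(θ) be the best long-run reward obtainable against θ. The *demand* g(θ) is the smallest long-run reward that θ receives from a co-player who attains b(θ). Appendix A defines both by linear programs. We call θ *harmless* if g ≤ 0, *demanding* if g > 0, and *extortionate* if g > 1. Extortionate agents in this sense need not be zero-determinant strategies. The *pool regret* of a policy is

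$$\mathrm{Reg}(\pi)=\mathbb E_{\theta\sim\mu}[b(\theta)-U(\pi,\theta)].$$

## 3 Results

### 3.1 A diverse pool excludes both extremes

**Theorem 1 (Lower bounds).** Fix a pool μ and p̄ < 1. There are c > 0 and T₀ such that the following hold for all p ∈ (0,p̄], all T ≥ T₀ and all policy pairs.

- (a) If μ(g > 1) > 0, then gap + (1 − coop) ≥ cp.
- (b) If μ(g > 0) > 0, then gap + coop ≥ cp.

The uniform pool satisfies both hypotheses (Lemma A.2). In every exact equilibrium of a long game with this pool, the learners therefore defect against each other Ω(pT) times in expectation. Neither hypothesis can be weakened.

**Theorem 2 (Characterization of pools).** For every pool μ and every p ∈ (0,1),

$$1\in\mathcal C_\mu(p)\iff\mu(g>1)=0,\qquad 0\in\mathcal C_\mu(p)\iff\mu(g>0)=0.$$

The instability is large when in-context inference succeeds completely.

**Proposition 3.** Fix p ∈ (0,1) and the uniform pool. If T → ∞ and both learners have vanishing pool regret, then lim inf gap ≥ (1−p)/2.

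At p = 1/2 this is a quarter of the cooperative reward.

### 3.2 The linear rate is tight

**Theorem 4 (Range of equilibrium cooperation).**

- (a) For the uniform pool there is c > 0 such that, for all 0 < p ≤ 1/2,

$$[p,1-p]\subseteq[0.47\lambda,\;1-0.375\lambda]\subseteq\mathcal C_\mu(p)\subseteq[cp,1-cp].$$

  Moreover, 0.44 ∈ 𝒞_μ(1/2).

- (b) For every pool with μ(g ≤ 0) > 0 and 𝔼 ln(1/θ_DD) < ∞, there is K such that [Kp, 1−Kp] ⊆ 𝒞_μ(p) whenever Kp ≤ 1/2.

For the uniform pool and p ≤ 1/2, the worst limiting equilibrium thus has cooperation Θ(p) and the best has cooperation 1 − Θ(p). Two independent members of that pool cooperate at rate 1/2, by symmetry between C and D. So the objective at p = 1/2 does not ensure that trained agents cooperate more than random ones.

### 3.3 Mechanism analysis: from imitation to equilibrium

Appendix B proves the lower bounds by the argument in the introduction. The constructions in Appendices C and D must deter imitation of a continuum of agents, by both learners at once. They have four steps.

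**Step 1: Both learners hide in the pool.** Each begins by playing a random tabular agent, which we call its *posture*. It can later reveal that it is a learner by playing a sequence that tabular agents almost never produce.

**Step 2: Gradual revelation pays for resistance.** A revealed learner defects for a while against a demanding posture. This is costly if the co-player really is tabular. A hidden learner reveals at just the rate that repays this cost.

**Step 3: Conflicting demands lead to a war of attrition.** We tune this war so that a learner's value depends only on the posture of its co-player. All postures are then equally attractive, even to a deviator that observes the co-player before settling on one.

**Step 4: Few demanding postures are needed.** For the uniform pool, their total probability is below 3λ/8. Two learners with harmless postures can agree on any common payoff in [0,1], and varying it sweeps out the interval in Theorem 4.

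Several ingredients are borrowed. Imitating a static type is the basic reputation argument (Fudenberg and Levine, 1989). Step 2 follows the idea of Cripps and Thomas (1997), Step 3 adapts Abreu and Gul (2000), and we enforce mixed play by statistical tests in the manner of Radner (1985).

## 4 Conclusion

In long games, the uniform mixed-pool objective has no fully cooperative approximate equilibrium, and for p ≤ 1/2 the cooperation it guarantees is of order p. Theorem 2 also gives a design rule. A pool of fully mixed memory-one agents excludes mutual defection and retains full cooperation exactly when it has positive mass on demanding agents and none on extortionate ones.

These results concern the training objective as T grows, and they do not contradict the high cooperation observed at T = 100. The constant c may be small, and we have not determined the exact endpoints of 𝒞_μ(p). Our lower bounds cover exact equilibria, whereas our constructions are equilibria up to a vanishing error. Within that class, an explanation of reliably high cooperation with the uniform pool has to use more than the objective, such as the initialization, the architecture or the learning dynamics.

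## A Additional details on tabular agents

### A.1 Best responses

Let ζ(θ) > 0 be the least distance of a transition coordinate of θ from {0,1}. A co-player of θ, the *responder*, faces a Markov decision process whose state s is the last outcome. Action a leads to state (e,a) with probability θ(e|s), where θ(C|s) = θ_s. Every state can be reached in expected time at most 1/ζ(θ).

Let Ω(θ) be the polytope of distributions ω(s,a) satisfying

$$\sum_{a'}\omega((e,a),a')=\sum_s\omega(s,a)\,\theta(e\mid s)\qquad\text{for all }e,a.$$

Let u(ω) and w(ω) be the mean rewards of the responder and of θ. Define

$$b=\max_{\Omega}u,\qquad g=\min\{w(\omega):\omega\in\Omega,\ u(\omega)=b\}.$$

Against constant defection, θ cooperates at rate y = θ_DD/(1−θ_CD+θ_DD) > 0. It then earns −y, and the responder earns 2y. Put h = b − 2y ≥ 0. If θ is demanding, constant defection is not a best response, so h > 0.

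**Lemma A.1.** Fix θ and write ζ = ζ(θ).

1. There are numbers Δ(s,a) ≥ 0 with u(ω) = b − Σω(s,a)Δ(s,a) on Ω. Every responder π satisfies

$$\mathbb E\sum_{t=2}^T\Delta(s_t,a_t)=T\,[b-U(\pi,\theta)]+O(1/\zeta).$$

   From any history, its expected reward over the next n rounds is at most nb + O(1/ζ). Also, |b(θ)−b(θ′)| ≤ (2+3/ζ′)‖θ−θ′‖_∞, where ζ′ = min(ζ(θ),ζ(θ′)) and the norm is over transition coordinates.
2. If T → ∞ and U(π,θ) → b, then lim inf U(θ,π) ≥ g.
3. There is a memory-one rule σ_θ, with probabilities in {0,1/2,1}, whose play against θ has a single recurrent class and gives θ and the responder the long-run rewards (g,b).

*Proof.* The process is communicating, so the average-reward Bellman equation has a solution Φ (Puterman, 1994, Chapters 8–9). Set

$$\Delta(s,a)=b+\Phi(s)-\big(2\theta_s-\mathbf 1_{a=C}\big)-\sum_e\theta(e\mid s)\Phi(e,a)\ \ge 0.$$

Applying this inequality until a given state is hit shows that Φ has span at most 3/ζ. Averaging over ω, or telescoping along the play, gives the identities and the reward bound. The same Φ satisfies the inequalities for θ′ up to (2+3/ζ)‖θ−θ′‖_∞, which gives the Lipschitz bound.

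For part 2, every limit point of the expected state-action frequencies lies in Ω.

For part 3, the face {u = b, w = g} contains a vertex of Ω. A vertex is the stationary distribution of a deterministic rule on one of its recurrent classes (Puterman, 1994). Use that rule on the class, and play uniformly at random elsewhere. ∎

We also use UCRL2 (Jaksch et al., 2010). With confidence parameter 1/T, this algorithm has expected regret O(√(T log T)) over any n ≤ T steps, from any initial state, in each finite communicating process with bounded rewards. It does not need to know the process. Hence a policy π that switches to UCRL2 at a stopping time S satisfies

$$U(\pi,\theta)\ge b(\theta)-3\,\mathbb E[\min(S,T)]/T-o_\theta(1).\tag{1}$$

By Lemma A.1 and bounded convergence, Reg(π) → 0 whenever 𝔼 min(S,T) = o(T) against each fixed θ.

### A.2 Four extreme responses

Put ξ₁ = 1−θ_CC, ξ₂ = 1−θ_CD, ξ₃ = θ_DC and ξ₄ = θ_DD. The state marginal ω_s of any ω ∈ Ω satisfies the balance identity of Press and Dyson (2012) and Akin (2016):

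$$\omega_{CC}\,\xi_1+\omega_{CD}\,\xi_2=\omega_{DC}\,\xi_3+\omega_{DD}\,\xi_4.\tag{2}$$

It says that θ switches from C to D as often as from D to C. The probability vectors satisfying (2) form a polytope with four vertices.

| Support | Cooperation rate of θ | u | u + w |
|---|---|---|---|
| CD, DD | y = ξ₄/(ξ₂+ξ₄) | 2y | y |
| CD, DC | y₁ = ξ₃/(ξ₂+ξ₃) | 3y₁ − 1 | 1 |
| CC, DD | y₂ = ξ₄/(ξ₁+ξ₄) | y₂ | 2y₂ |
| CC, DC | y₃ = ξ₃/(ξ₁+ξ₃) | 2y₃ − 1 | 1 + y₃ |

Constant defection attains the first vertex, and constant cooperation attains the last.

**Lemma A.2.** The uniform pool has μ(g ≤ 0) > 0, and μ(g > m) > 0 for every m < 3/2.

*Proof.* Take θ_CC = θ_DC = α and θ_CD = θ_DD = β. If the responder cooperates at rate x, then (2) gives u = 2β + (2(α−β)−1)x.

If α−β < 1/2, the first vertex is strictly best. This persists in a neighborhood, where g = −y < 0. If α−β > 1/2, the last vertex is strictly best in a neighborhood. There g = 2−y₃ is close to 2−α, and α can be taken arbitrarily close to 1/2. ∎

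## B Derivation of the lower bounds

All limits in this appendix are along sequences with T → ∞.

**Lemma B.1 (Predictable self-play forces best responses).** Let p vary along the sequence. Suppose that gap/p → 0, and that either (1−coop)/p → 0 or coop/p → 0. Then Reg(π_i) → 0 for both learners.

*Proof.* Suppose that ε = (1−coop)/p → 0, and put δ = √ε + 1/T. Let π follow π_i until the co-player has defected δT times, and then switch to UCRL2.

A tabular agent defects with conditional probability at least ζ(θ) in each round after the first. Its expected switching time is therefore O_θ(δT), and Reg(π) → 0 by (1).

Against π_i, the policy π_j defects at most 2pεT times in expectation. By Markov's inequality, it triggers the switch with probability at most 2pε/δ. Rewards have range 3, so

$$\mathrm{gap}\ge p\,[\mathrm{Reg}(\pi_i)-\mathrm{Reg}(\pi)]-6p\,\varepsilon/\delta.$$

Dividing by p gives lim sup Reg(π_i) ≤ 0, and Lemma A.1 gives lim inf Reg(π_i) ≥ 0. If instead coop/p → 0, count cooperations. ∎

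**Lemma B.2 (Imitation at vanishing cost).** Suppose that Reg(π₂) → 0 and that μ(g > m) > 0 for some m ≥ 0. Along a subsequence there are policies π with Reg(π) → 0 and lim inf U(π,π₂) > m.

*Proof.* The negative part of b(θ) − U(π₂,θ) is bounded and tends to zero pointwise. Since the mean of this function tends to zero, the function tends to zero in L¹(μ), and hence almost everywhere along a subsequence. Fix θ* with g(θ*) > m at which it does so.

Let Δ be the function of Lemma A.1 for θ*, and let ε = 𝔼Σ_tΔ(s_t,a_t)/T in the play of π₂ against θ*. Then ε → 0. Put δ = √ε + 1/T. The policy π plays θ* until its co-player's running total ΣΔ(s_t,a_t) reaches δT, and then switches to UCRL2.

Against π₂, the switch has probability at most ε/δ → 0. Lemma A.1(2) gives lim inf U(π,π₂) ≥ g(θ*) > m.

Since θ* is demanding, h(θ*) > 0, so Δ(s,a) > 0 for some pair (s,a). When θ* meets a tabular agent θ, this pair occurs in any block of two rounds after the first with conditional probability at least ζ(θ*)ζ(θ)². The expected switching time against θ is thus O_θ(δT), and (1) gives Reg(π) → 0. ∎

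**Proof of Theorem 1.** If (a) fails, there is a sequence with T → ∞, p ≤ p̄ and (gap + 1 − coop)/p → 0. Both learners' cooperation rates tend to 1, so U(π₁,π₂) → 1. Both pool regrets vanish by Lemma B.1. Take π from Lemma B.2 with m = 1. Then

$$\mathrm{gap}\ge(1-p)\,[U(\pi,\pi_2)-U(\pi_1,\pi_2)]-p\,[\mathrm{Reg}(\pi)-\mathrm{Reg}(\pi_1)].\tag{3}$$

The right side has positive lower limit, contradicting gap → 0. Part (b) is the same argument with U(π₁,π₂) → 0 and m = 0. ∎

**Proof of Proposition 3.** Pass to a subsequence attaining lim inf gap. The two self-play rewards sum to at most 2, so after passing to a further subsequence and renaming, U(π₁,π₂) ≤ 1. Lemmas A.2 and B.2 and inequality (3) give lim inf gap ≥ (1−p)(m−1) for every m ∈ [0,3/2). ∎

## C Construction of the equilibria

We first solve a continuous-time game in which the postures are known, and then transfer the solution to the repeated game.

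### C.1 Formal setup

An *agreement* is a payoff pair in

$$\mathcal W=\{(w_1,w_2)\ge0:\ w_1+2w_2\le3,\ 2w_1+w_2\le3\}.$$

The upper boundary of this set is F(w) = min{(3−w)/2, 3−2w}, for 0 ≤ w ≤ 3/2. An agreement is realized when player i cooperates at rate (w_i+2w_j)/3. Every nonnegative feasible payoff pair lies in 𝒲.

Fix postures θ¹, θ² and *odds* Q₁, Q₂ > 0. The number Q_j is the odds that a co-player showing posture θʲ is learner j rather than a tabular agent. Write b_j = b(θʲ), and similarly for other functions of the posture. Let u_i be the long-run reward of θⁱ against θʲ.

**Definition C.1 (Protocol).** Time runs over [0,1]. Each learner starts *hidden* and may *reveal* once, attaching one bit. A tabular agent stays hidden. A protocol specifies the opportunities to reveal, each learner's private randomization over them, and the following play.

- A hidden player plays its posture.
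- A revealed learner facing a hidden posture θ defects until a specified time, and plays σ_θ afterwards.
- Two revealed learners carry out a specified agreement.

Rewards accrue at the corresponding long-run rates. Opportunities are of three kinds: finitely many ordered ones at time 0, immediate replies to a revelation, and intervals [0,t*] with t* < 1. On an interval, the prescribed revelation time has bounded density and the resulting agreement is continuous in time.

A deviating learner may use its opportunities and its bit as it likes. It may also *quit* at any moment, including between opportunities. After quitting, learner i earns 0 against learner j and earns b_j per unit time against a tabular agent. Its *score* is

$$(\text{payoff against learner }j)-\frac{b_j-(\text{payoff against tabular }\theta^j)}{Q_j}.$$

The numerator, its *regret*, is always nonnegative. The protocol is *stable* if no deviation increases a learner's expected score.

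### C.2 One hidden learner

Suppose that one learner has just revealed, while the other is hidden with posture θ and odds Q. We list the hidden learner's payoff first.

**Soft continuation.** Let (m,m′) ∈ 𝒲 with m ≥ g. In Soft(m,m′), the hidden learner has a single, immediate opportunity to reveal. It takes it, and the agreement (m,m′) follows. If no revelation comes, the other learner plays σ_θ.

Staying hidden earns at most max(g,0) ≤ m per unit time. The revealed learner earns m′ ≥ 0 with no regret. So neither gains by deviating, whatever the odds and the starting time.

**Tough continuation.** This continuation is used only at time 0 and only for demanding θ. In that case (g,b) ∈ 𝒲 and F(g) ≥ b ≥ 2y > 0. Define

$$f=\min(b,g)\in(0,1],\qquad \kappa=h\int_0^g\frac{dw}{(w+y)F(w)},\qquad q=\frac{3\kappa}{3-2f}.\tag{4}$$

**Lemma C.2.** If θ is demanding and Q ≥ q, there is a stable continuation in which the hidden learner earns 0 and the revealed learner has score f.

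*Proof.* Put τ = g/(g+y) and w(t) = yt/(1−t), so that w increases from 0 to g on [0,τ]. Define

$$I(t)=\int_t^\tau\frac{ds}{(1-s)F(w(s))},\qquad k(t)=\frac h{2y}\Big(1-e^{-2yI(t)}\Big).$$

Since dt/(1−t) = dw/(w+y), we have k(0) ≤ hI(0) = κ. Thus Q − k(0) ≥ 2Qf/3, and m′ = Qf/(Q−k(0)) lies in [0,3/2].

While its co-player stays hidden, the revealed learner defects until τ and plays σ_θ afterwards. The hidden learner reveals immediately with probability 1 − k(0)/Q, which leads to the agreement (0,m′). Otherwise it reveals during [0,τ], so that it is still hidden at time t with total probability k(t)/Q. Revealing at t leads to the agreement (w(t),F(w(t))).

The hidden learner earns −yt + (1−t)w(t) = 0 by revealing at t. It earns −yτ + (1−τ)g = 0 by never revealing, and at most 0 by quitting.

For the revealed learner, the immediate revelation contributes (Q−k(0))m′/Q = f to the score. On [0,τ], Q times its score then accrues at rate

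$$2y\,k(t)-h-k'(t)(1-t)F(w(t))=0.$$

The three terms are its reward from hidden learners, its regret, and the full value of the agreements starting at t. Nothing accrues after τ or after quitting against a hidden co-player. Quitting an agreement gives up a nonnegative reward. ∎

Now fix a parameter v ∈ [0,1], and set

$$\varphi(\theta)=\begin{cases}f(\theta)&\theta\text{ demanding},\\ v&\theta\text{ harmless}.\end{cases}$$

Put q = 0 for harmless postures.

**Corollary C.3.** Let Q ≥ q(θ) and m ∈ [0,1]. A revelation at time 0 can be followed by a stable continuation that gives the revealing learner score φ(θ) and the hidden learner expected payoff m.

*Proof.* For harmless θ, use Soft(m,v). For demanding θ, let G = max(g,1), so that (G,f) ∈ 𝒲. The revealing learner's bit selects either Soft(G,f) or the tough continuation. Both give it score f, so it is willing to select the first with probability m/G. ∎

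### C.3 Two hidden learners

**Lemma C.4.** If Q_j ≥ q(θʲ) for both j, there is a stable protocol in which each learner i has score φ_j. In particular, its score does not depend on its own posture.

*Proof.* *Case 1: g_i ≤ φ_j for some i.* Name this learner 1, choosing one with a harmless posture if there is one. Learner 1 reveals at time 0, followed by Corollary C.3 with m = φ₁. If it does not, learner 2 reveals at once, followed by Soft(max(g₁,0),0).

Passing up the first opportunity gives learner 1 a score of at most max(g₁,0) ≤ φ₂. Learner 2 earns φ₁ with no regret and cannot do better.

*Case 2: g₁ > φ₂ and g₂ > φ₁.* Both postures are demanding, so φ_j = f_j. Also u_i < b_j, because θⁱ uses every state-action pair and the function Δ of θʲ is not identically zero. Let K_j solve

$$(g_i-f_j)K_j'=(b_j-u_i)+(f_j-u_i)K_j,\qquad K_j(0)=0.\tag{5}$$

Each derivative K_j′ is a positive multiple of an exponential, so both functions increase. For an index with f_j ≤ f_i we have f_j < g_j, and hence f_j = b_j > u_i. That K_j is unbounded. There is therefore a first z > 0 at which some K_j reaches Q_j. Rename the learners so that K₁(z) = Q₁ and K₂(z) ≤ Q₂. Put

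$$t^*=1-e^{-z},\qquad k_j(t)=K_j\big(z+\ln(1-t)\big).$$

At time 0, learner 2 reveals with probability 1 − k₂(0)/Q₂, followed by Corollary C.3 with m = f₂. Otherwise both learners may reveal during [0,t*]. As long as learner i is hidden, learner j is still hidden at time t with total probability k_j(t)/Q_j. If j reveals first, Soft(g_i,f_i) follows.

Suppose that learner i plans to reveal at t ∈ [0,t*]. The contribution of this phase to Q_j times its score is

$$X_i(t)=\int_0^t\big[k_j(s)u_i-(b_j-u_i)-k_j'(s)(1-s)g_i\big]\,ds+(1-t)k_j(t)f_j.$$

Equation (5) gives X_i′ = 0, so X_i(t) = k_j(0)f_j. Quitting at t drops the last term, which is nonnegative. Waiting beyond t* can only add regret, because k_j(t*) = 0.

Since k₁(0) = Q₁, learner 2 scores f₁ whether or not it takes its first opportunity. Learner 1 scores [(Q₂−k₂(0))f₂ + k₂(0)f₂]/Q₂ = f₂. ∎

### C.4 From protocols to policies

A *(ζ,δ)-cell system* is a finite family of disjoint open boxes Θ_ℓ ⊆ (ζ,1−ζ)⁴ in the transition coordinates. Each box has sides at most δ, mass μ_ℓ > 0 and a chosen posture θ^ℓ ∈ Θ_ℓ. Let η = 1 − Σμ_ℓ be the uncovered mass. By choosing grid hyperplanes of zero mass, we can make η tend to 0 with ζ, however small δ is.

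**Lemma C.5 (Implementation).** Take a cell system, numbers φ_ℓ ≥ 0, and odds Q_ℓ > 0 such that the weights ν_ℓ = λQ_ℓμ_ℓ sum to 1. Suppose that each ordered pair (ℓ,ℓ′) has a stable protocol with scores (φ_ℓ′,φ_ℓ) and self-play cooperation rate c_ℓℓ′. Then there are policy pairs for which, as T → ∞,

$$\mathrm{gap}\le O_\zeta(\delta)+3\eta+o(1),\qquad \Big|\mathrm{coop}-\sum_{\ell,\ell'}\nu_\ell\nu_{\ell'}c_{\ell\ell'}\Big|\le O_\zeta(\delta)+o(1).$$

The constants in O_ζ depend only on ζ.

*Proof.* Let N = ⌈T^{1/4}⌉.

**Postures.** Each learner draws ℓ ∼ ν and θ ∼ μ(·|Θ_ℓ), and plays θ while hidden. After N² rounds each player gets a public *label*. This is the box containing its empirical cooperation frequencies over the first N visits to each state. If either label is undefined, the learner defects forever. Otherwise it follows the protocol for the two labels, with time t corresponding to round N² + ⌊tT⌋.

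**Revelations.** Prescribed revelation times are rounded down to multiples of 1/N. Each opportunity is a window of N rounds reserved for one player, and distinct windows are disjoint. A player reveals by repeating one action throughout its window, and that action is its bit. There are O(N) windows, occupying o(T) rounds in total.

**Monitoring.** The prescribed play has at most four segments. In an agreement, a player with rate x cooperates in the nth round exactly when ⌊nx⌋ > ⌊(n−1)x⌋, and any departure is a *failure*.

In every other segment, the co-player has a prescribed memory-one rule ρ, which is the posture of its label while it is hidden. It fails if, for some state s and action a of the monitoring player, the running sum over the segment satisfies

$$\Big|\sum_t\mathbf 1\{s_t=s,\ a_t=a\}\big(\mathbf 1\{\text{co-player cooperates at }t\}-\rho(s)\big)\Big|>2\delta T.$$

A learner answers a failure by defecting forever.

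**Rare events.** Consider a tabular agent or an obedient learner drawn from Θ_ℓ, facing an arbitrary policy. Up to the start of any punishment, each of the following events has probability o(1), uniformly over that policy.

- *All states are visited N times in the first N² rounds, but its label is not ℓ.* Its responses to successive visits can be drawn in advance as independent coins, so the law of large numbers applies.
- *It reveals by accident.* This has probability O(N(1−ζ)^N).
- *It fails a test.* Moves are simultaneous, so outside its own signal each summand has conditional mean at most δ in absolute value. Azuma's inequality and a union bound over rounds apply.

When two such players meet, each state has conditional probability at least ζ² in every labelling round after the first. Both labels are then correct with probability 1 − o(1).

**Rewards before a failure.** Consider an initial part of a segment, other than an agreement, in which neither player has failed. Let n be its vector of state counts and P the transition matrix of the prescribed play. The two tests together give ‖n − nP‖ = O(δT).

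The matrix P has a single recurrent class, and its positive entries are at least ζ². Such matrices form a compact set, so n is within O_ζ(δT) of the multiple of the stationary distribution with the same total. Total rewards are therefore within O_ζ(δT) of their prescribed values. In an agreement the error is O(1).

Obedient play thus earns the protocol payoffs up to O_ζ(δ) + o(1), against both learners and covered tabular agents. This proves the claim about coop.

**Deviations.** The co-player is a learner drawn from Θ_ℓ with probability (1−p)ν_ℓ. It is a tabular agent from Θ_ℓ with probability pμ_ℓ = (1−p)ν_ℓ/Q_ℓ. So every policy of learner i satisfies

$$J_i=p\sum_\ell\mu_\ell\,b(\theta^\ell)+(1-p)\sum_\ell\nu_\ell S_\ell+E,\qquad E\in[-\eta,2\eta],\tag{6}$$

where S_ℓ is the score computed from its actual expected rewards against these two co-players.

Fix a deviation and a cell ℓ. Couple the two plays by using the same θ, the same coins for executing θ, and the same coins for the deviator. The plays agree until learner j starts a signal or a punishment. Condition on all randomness except the private draws that determine j's revelation.

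The play against the tabular agent now fixes the deviator's label, its revelation and its first failure. We interpret a failure as quitting, a failure inside a window as quitting at the end of that window, and an undefined label as quitting at time 0. After each possible revelation by j, the subsequent play similarly fixes the deviator's revelation and quitting times.

Outside the rare events, these data define a deviation in the protocol for the two labels, chosen independently of j's revelation draws. Its expected score is at most φ_ℓ, whatever label the deviator has produced. Rounding changes this bound by o(1). Indeed, the revelation densities are bounded, so rounding affects the order of events with probability O(1/N), and the agreements are continuous in time.

Before quitting, actual and protocol rewards agree up to O_ζ(δ) + o(1). After quitting, the deviator earns at most 0 against the learner. By Lemma A.1(1), its expected reward against the tabular agent exceeds the protocol's allowance by at most O_ζ(δ) + o(1).

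These reward errors enter J_i with probability weights summing to at most 1. Obedience has protocol score φ_ℓ in every cell, so (6) bounds the gain from deviating by O_ζ(δ) + 3η + o(1). ∎

In each application we let T → ∞, then δ → 0, then ζ → 0, and take a diagonal sequence.

**Proof of Theorem 2.** Necessity follows from Theorem 1. For sufficiency, let m ∈ {0,1} and suppose that g ≤ m almost surely. In each cell choose a posture with g ≤ m, and take equal odds. Learner 1 reveals at time 0. If it does not, learner 2 does. In both cases Soft(m,m) follows. This protocol is stable, with scores (m,m) and cooperation rate m. Apply Lemma C.5. ∎

### C.5 The interval of cooperation rates

**Lemma C.6.** Suppose that μ(g ≤ 0) > 0. Let q̄, h̄ ≥ 0 be continuous functions of the transition coordinates that bound q and h on demanding agents, with 𝔼q̄ < A and 𝔼h̄ < B. If λA ≤ 1 and λB ≤ 1, then 𝒞_μ(p) contains every x with

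$$\lambda A+(1-\lambda A)\lambda B\ \le\ x\ \le\ 1-\lambda A.$$

*Proof.* For small ζ we can choose a harmless posture in at least one cell. For small δ, uniform continuity gives Σμ_ℓ q̄(θ^ℓ) < A and Σμ_ℓ h̄(θ^ℓ) < B.

Set Q_ℓ = q(θ^ℓ) for demanding postures. Their total weight under ν is some d < λA. Give the harmless postures equal odds, chosen so that ν sums to 1. Lemma C.4 then supplies the protocols required by Lemma C.5. Their cooperation rates are as follows.

- Two harmless postures give v.
- A harmless posture and a demanding one give ½[v + f + (1−v/G)hτ/Q], with the quantities of the demanding posture. The last term restores the regret subtracted in the score.
- Two demanding postures give a rate in [0,1] that does not depend on v.

The mean rate is thus continuous in v. At v = 0, using f ≤ 1 and ν_ℓ/Q_ℓ = λμ_ℓ, it is at most

$$(1-d)(d+\lambda B)+d^2=d+(1-d)\lambda B\le\lambda A+(1-\lambda A)\lambda B.$$

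Self-play payoffs are at least the scores, so at v = 1 the mean rate is at least 1 − d ≥ 1 − λA. Choose v to make it equal to x, and apply Lemma C.5. ∎

**Proof of Theorem 4(b).** For demanding θ and w ∈ [0,g], we have h ≤ b ≤ F(w) ≤ 3/2. Hence q ≤ 3κ ≤ 3 ln(1 + 3/(2y)). This bound is integrable, because y ≥ θ_DD/2. Apply Lemma C.6 with this q̄ and with h̄ = 3/2, and take K = 2(A+B). If Kp ≤ 1/2, then p < 1/2 and λ(A+B) ≤ Kp. ∎

## D Analysis of the uniform pool

It remains to show that the uniform pool admits A = 3/8 and B = 0.095. In the notation of Appendix A.2, put

$$h_1=(3y_1-1-2y)^+,\qquad h_2=(y_2-2y)^+,\qquad h_3=(2y_3-1-2y)^+,\qquad L=\ln\frac{3(1+y)}{2y}.$$

**Lemma D.1.** Every demanding θ satisfies

$$h\le\bar h:=h_1+h_2+h_3,\qquad q\le\bar q:=L\,(h_1+2h_2+2h_3).$$

*Proof.* The first bound is immediate from the table in Appendix A.2. For the second, we claim that

$$q\le\frac{2hL}{3-b-g}.\tag{7}$$

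The part of the integral in (4) over w ≤ 1 is at most

$$\int_0^1\frac{2\,dw}{(w+y)(3-w)}=\frac{2L}{3+y}\le\frac{2L}3.$$

If g ≤ 1, this proves (7), since 2f ≤ b + g.

If g > 1, then f = b ≤ 3−2g. Put z = g/(3−2g) > 1. The rest of the integral is at most

$$\int_1^g\frac{dw}{w(3-2w)}=\frac{\ln z}3.$$

Since 3−2g ≥ 2y, we have ln z ≤ L. Also L > 1. Therefore ln z ≤ (1−1/z)(1+ln z) ≤ 2L(1−1/z), which gives κ ≤ (2hL/3)(2−1/z). Finally, 3−b−g ≥ g implies

$$2-\frac1z\le2-\frac{3-2g}{3-b-g}=\frac{3-2b}{3-b-g},$$

and (7) follows.

The function 2(u−2y)/(3−u−w) is a ratio of affine functions with denominator at least 1 on the polytope (2), so it is maximized at a vertex. Its values at the four vertices are at most 0, h₁, 2h₂ and 2h₃. At a best response with w = g it equals 2h/(3−b−g). ∎

**Lemma D.2.** Under the uniform pool, 𝔼h̄ < 0.095 and 𝔼q̄ < 3/8.

*Proof.* The variables ξ₁,…,ξ₄ are independent and uniform. Let r = ξ₄/ξ₂, so that y = r/(1+r) and L = ln(3 + 3/(2r)). Let e_k(r) be 𝔼[h_k | r] times the density of r.

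*First term.* With s = ξ₃/ξ₂, the pair (r,s) has density 1/(3 max(1,r,s)³), and h₁ = (2/(1+r) − 3/(1+s))⁺. This is positive only if s > (1+3r)/2, and then s > r. Integration by parts gives

$$e_1(r)=\int_{(1+3r)/2}^\infty\frac{3M(s)}{(1+s)^2}\,ds,\qquad M(s)=\begin{cases}(3-2s)/6&s\le1,\\ 1/(6s^2)&s\ge1.\end{cases}$$

Hence

$$e_1\le e_1(0)=\frac76-\ln\frac83<0.1859,$$

$$\int e_1=\int_{1/2}^\infty\frac{(2s-1)M(s)}{(1+s)^2}\,ds=\frac{36\ln2-16\ln3-7}{6}<0.0626.$$

*Second term.* It vanishes for r ≥ 1. For r < 1, put x = 2y. Integrating h₂ over ξ₁ gives ξ₄(x − 1 − ln x), so e₂(r) = (r/3)(x − 1 − ln x). Using r = x/(2−x) and −ln x ≤ (1−x)/√x, we get

$$e_2\le\frac{1-x}{3(2-x)}\,(\sqrt x-x)\le\frac1{24},$$

$$\int e_2=\frac13\int_0^1r\Big(\ln\frac{1+r}{2r}-\frac{1-r}{1+r}\Big)dr=\frac{\ln2}2-\frac13<0.0133.$$

*Third term.* It also vanishes for r ≥ 1. On (0,1), r has density 1/2. The variable y₃ is independent of r, with Pr(y₃ > z) = (1−z)/(2z) for z ≥ 1/2. Therefore

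$$e_3(r)=\frac12\int_{y+1/2}^1\frac{1-z}z\,dz\le\frac{\ln2}2-\frac14<0.0966.$$

Since Pr(y < x) = x/(2(1−x)) for x ≤ 1/2,

$$\int e_3=\int_0^{1/2}\frac{1-2x}{1+2x}\cdot\frac{x}{2(1-x)}\,dx=\frac14-\frac{\ln2}3<0.0190.$$

Adding the three integrals gives 𝔼h̄ < 0.095.

The function e = e₁ + 2e₂ + 2e₃ satisfies e < 0.463 and ∫e < 0.1272 < 0.463a, where a = 0.275. Because L is positive and decreasing in r, the integral ∫Le is largest when this mass is placed as far left as possible. Thus

$$\mathbb E\bar q=\int Le\le0.463\int_0^aL\,dr=0.463\Big[a\ln\frac32+\frac{1+2a}2\ln(1+2a)-a\ln a\Big]<0.463\cdot0.807<\frac38.\qquad∎$$

**Proof of Theorem 4(a).** The last inclusion follows from Theorem 1 and Lemma A.2. For p ≤ 1/2 we have λ ≤ 1, so Lemma C.6 applies with A = 0.375 and B = 0.095. This gives the middle inclusion. The first inclusion follows from λ ≤ 2p.

At p = 1/2, the interval in Lemma C.6 runs from 0.375 + 0.625 · 0.095 < 0.435 to 0.625, so it contains 0.44. ∎
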